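# On a critical observation gain in mean-field type control of a Poisson system with a sinusoidal sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal cost $V(T)$ of a partially observed linear-quadratic problem with a variance criterion grows with the horizon $T$. The state is driven by a Poisson process of rate $\lambda$ and is observed in white noise through $\kappa\cos(2\pi\alpha x)$. For every Diophantine $\alpha$ there is a phase transition: $V(T)=O(T)$ for large $\kappa$, while $V(T)$ is of order $T^2$ for small $\kappa$. For every $\alpha$, the cost per unit time diverges when $\kappa^2\le2\lambda$. We also treat the filtering problem on the circle in which both sine and cosine are observed. For Diophantine $\alpha$, its stationary filter is purely atomic at high signal-to-noise ratio and absolutely continuous at low ratio. The proofs use a multiscale estimator and a duality that exchanges the jump rate with the strength of the observation.

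**Keywords:** mean-field type; partial information; jump process; nonlinear filtering; phase transition; Aubry duality

**AMS subject classification:** 93E20; 93E11; 60G35; 60J75

## 1 Introduction

Let $(\Omega,\mathscr F,\mathbb P)$ carry a Poisson process $N$ of rate $\lambda>0$ and an independent Brownian motion $Y$, with filtration $(\mathscr F^Y_t)$. Fix a horizon $T$ and numbers $\kappa,\alpha>0$. The state equation is
$$dx^v(t)=v(t)\,dt+dN_t-\lambda\,dt,\qquad x^v(0)=x_0. \tag{1.1}$$
Put $h(x)=\kappa\cos(2\pi\alpha x)$, and define $\mathbb P_0$ by $d\mathbb P_0=\rho^v(T)\,d\mathbb P$, where
$$\rho^v(t)=\exp\Big\{\int_0^th(x^v(s))\,dY_s-\frac12\int_0^th^2(x^v(s))\,ds\Big\}.$$
For controls adapted to $Y$, Girsanov's theorem gives the observation equation
$$dY_t=\kappa\cos(2\pi\alpha x^v(t))\,dt+dW_t. \tag{1.2}$$
Under $\mathbb P_0$, the process $N$ keeps its law and $W$ is an independent Brownian motion.

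**Definition 1.1.** A real process $v$ is an admissible control if it is $(\mathscr F_t^Y)$-progressive and $\mathbb E_0\int_0^Tv^2(t)\,dt<\infty$.

Given a bounded deterministic benchmark $M$ on $[0,\infty)$, the cost is
$$J_T(v)=\int_0^T\Big[\operatorname{Var}_0(x^v(t))+\mathbb E_0(v(t)-M(t))^2\Big]dt+\operatorname{Var}_0(x^v(T)). \tag{1.3}$$

*Problem.* Let $V(T)$ be the infimum of $J_T$ over admissible controls. For which gains $\kappa$ does $V(T)/T$ stay bounded as $T\to\infty$?

The model is a version of the linear-quadratic example of Hu, Nualart and Zhou [12], with additive jumps as the only state noise. That paper combines a variance cost, jumps and a bounded nonlinear sensor, and derives necessary conditions for optimality on a fixed horizon. We ask what an optimal control can achieve.

With a linear sensor $\kappa x$, a linear observer gives $V(T)=O(T)$ for every $\kappa>0$. One might expect the same of (1.2) when $\alpha$ is irrational, since $n\mapsto h(x+n)$ is then injective on $\mathbb Z$ for all but countably many $x$. We show that the answer depends on the gain and on the arithmetic of $\alpha$.

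Let $\|\cdot\|$ be the distance to the nearest integer, and put
$$g=\frac{\kappa^2}{2\lambda},\qquad \beta(\alpha)=\limsup_{q\to\infty}\frac1q\log\frac1{\|q\alpha\|}\in[0,\infty].$$
Call $\alpha$ *Diophantine* if $\|q\alpha\|\ge cq^{-r}$ for some $c,r>0$ and all integers $q\geq1$. Almost every $\alpha$ is Diophantine. Our main result, Theorem 4.6, gives the following.

- If $\alpha$ is Diophantine, then $V(T)=O(T)$ for large $g$, and $V(T)$ is of order $T^2$ for small $g$. The latter is the order obtained by ignoring the observation.
- For every $\alpha$, we have $V(T)/T\to\infty$ if $g\le1$ or $\log(1+4g)<\beta(\alpha)$.

The cause is a transition in the filter of a random walk on the circle, described in Theorem 4.4.

The closest results known to us concern other models. Rebeschini and van Handel [16] prove a transition in filter stability for an infinite-dimensional model. Van Handel [10] obtains a failure of stability at small noise from a random walk in random scenery, using long memory to average out the noise. Kim and Lamacraft [14] track a random walk with a separate noisy detector at each site. They find a transition on trees, and give numerical and heuristic evidence that there is none on the line. See [8, 15] for recent work on Bayesian tracking in dimensions one to three. We know of no earlier transition of the present kind for a one-dimensional walk with one or two fixed observation channels.

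Several ideas are borrowed. The duality is modelled on that of Aubry and André [1] for the almost Mathieu operator, and the role of $\beta(\alpha)$ parallels [2, 9]. To apply a Fourier transform to a filter, we represent it by a linear stochastic Schrödinger equation of the kind used in quantum filtering [4]. Relating two dual estimation problems by an uncertainty principle is familiar in quantum information [17]. Our induction on scales is in the spirit of [6, 7], and the use of entropy increments comes from [13].

Section 2 collects facts on entropy and filtering. Section 3 constructs an estimator and a control for strong sensors. Section 4 proves the duality and deduces the results for weak sensors.

## 2 A brief review of entropy and filtering

Write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbf e(x)=e^{2\pi ix}$. We identify $\mathbb C$ with $\mathbb R^2$ and write $w\cdot w'=\operatorname{Re}(w\overline{w'})$. Define $\arg w\in\mathbb T$ by $w=|w|\,\mathbf e(\arg w)$, with $\arg0=0$. Then $\|\arg(1+w)\|\le|w|$. Constants $c,C>0$ may depend on the parameters of the model, but not on time.

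### 2.1 Entropy

We denote by $\operatorname{Ent}(\cdot\mid\mathscr G)$ the mean conditional entropy, relative to counting measure on $\mathbb Z$ and Lebesgue measure on $\mathbb T$. Mutual information is denoted by $\mathcal I$. For random variables $X\in\mathbb Z$ and $\xi\in\mathbb T$, the maximum entropy bounds [5] and Jensen's inequality give
$$\operatorname{Ent}(X\mid\mathscr G)\le\tfrac12\log\Big(2\pi e\big(\mathbb E\operatorname{Var}(X\mid\mathscr G)+\tfrac1{12}\big)\Big),\qquad \operatorname{Ent}(\xi)\le\tfrac12\log\big(2\pi e\,\mathbb E\|\xi\|^2\big). \tag{2.1}$$
The map $(\xi,n)\mapsto(\xi+\alpha n,n)$ preserves the product measure. Hence, if $X$ has finite entropy, the chain rule gives
$$\operatorname{Ent}(\xi+\alpha X\mid\mathscr G)\le\operatorname{Ent}(\xi\mid\mathscr G)+\operatorname{Ent}(X\mid\xi,\mathscr G). \tag{2.2}$$

Let $f,f'$ be probability densities with relative entropy $D$, and let $|\cdot|_1$ be the $L^1$ norm. The Pinsker and Bretagnolle–Huber inequalities [18, Section 2.4] are
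$$|f-f'|_1^2\le2D,\qquad \int f\wedge f'\ge\tfrac12e^{-D}. \tag{2.3}$$

Let $\mathscr H$ be the Hilbert space of sequences $\psi:\mathbb Z\to\mathbb C$ with $\sum(1+n^2)|\psi(n)|^2<\infty$. Put $\hat\psi(\xi)=\sum\psi(n)\mathbf e(-n\xi)$. If $\psi\in\mathscr H$ and $\sum|\psi(n)|^2=1$, then
$$-\sum_n|\psi(n)|^2\log|\psi(n)|^2-\int_{\mathbb T}|\hat\psi|^2\log|\hat\psi|^2\ge0. \tag{2.4}$$
This is Hirschman's inequality [11]. It follows by differentiating the Hausdorff–Young inequality at exponent $2$.

### 2.2 Filtering on the circle

For $a,b>0$, *model $(a,b)$* is
$$\theta_t=\theta_0+\alpha N_t\in\mathbb T,\qquad dZ_t=\sqrt{2b}\;\mathbf e(\theta_t)\,dt+dB_t,\qquad t\in\mathbb R.$$
Here $N$ is a two-sided Poisson process of rate $a$, $B$ is a standard planar Brownian motion, and $\theta_0$ is uniform. The three are independent, and $N_0=Z_0=0$. Let $\mathscr Z_{s,t}$ be generated by the increments of $Z$ on $[s,t]$. By scaling, model $(a,b)$ up to time $t$ is equivalent to model $(1,b/a)$ up to time $at$.

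In model $(1,g)$, define
$$H_g(t)=\operatorname{Ent}(N_t\mid\theta_0,\mathscr Z_{0,t}),\qquad I_g(t)=\mathcal I(\theta_t;\mathscr Z_{0,t})=-\operatorname{Ent}(\theta_t\mid\mathscr Z_{0,t}).$$
Thus $H_g$ measures the uncertainty about the count when the initial phase is known, and $I_g$ measures the information about an unknown phase. The *stationary filter* is $\Pi_g=\operatorname{Law}(\theta_0\mid\mathscr Z_{-\infty,0})$.

By rotating $Z$, one may compute $H_g$ with $\theta_0=0$. By (2.1),
$$H_g(t)\le\tfrac12\log\big(2\pi e(t+\tfrac1{12})\big). \tag{2.5}$$
The function $I_g(t)$ is nondecreasing in $t$ by stationarity. It is nondecreasing in $g$ because a smaller gain can be simulated by adding noise. Also, $\mathcal I(\theta_0;\mathscr Z_{-\infty,0})=\lim_{t\to\infty}I_g(t)$.

Let $\mathbb W$ be planar Wiener measure. In model $(a,b)$ with $\theta_0=0$, the law of $(N_t,Z|_{[0,t]})$ has a density $\sigma_t(n)$ relative to counting measure times $\mathbb W$. With $\theta_0$ uniform, the law of $(\theta_t,Z|_{[0,t]})$ has a density $\varsigma_t(\xi)$ relative to Lebesgue measure times $\mathbb W$. These densities solve the Zakai equations [3]
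$$d\sigma_t(n)=a[\sigma_t(n-1)-\sigma_t(n)]\,dt+\sqrt{2b}\,\sigma_t(n)\,\mathbf e(\alpha n)\cdot dZ_t,\qquad\sigma_0=1_{\{0\}}, \tag{2.6}$$
$$d\varsigma_t(\xi)=a[\varsigma_t(\xi-\alpha)-\varsigma_t(\xi)]\,dt+\sqrt{2b}\,\varsigma_t(\xi)\,\mathbf e(\xi)\cdot dZ_t,\qquad\varsigma_0=1. \tag{2.7}$$
Their second moments are bounded uniformly in the space variable and locally uniformly in time. Gronwall's inequality gives uniqueness in this class.

## 3 Bounded variance for strong sensors: a multiscale approach

We begin with a problem in discrete time, under the following assumptions.

**(A1)** The number $\alpha$ is Diophantine.

**(A2)** The pairs $(\Delta_j,\eta_j)\in\mathbb Z\times\mathbb T$, $j\in\mathbb Z$, are i.i.d. Each $\Delta_j$ is Poisson with mean at most $1$, and
$$\mathbb P(\Delta_j\ne0\ \text{or}\ \|\eta_j\|>\epsilon_0)\le\epsilon_0.$$

The constant $\epsilon_0=\epsilon_0(\alpha)$ is fixed below. The two components of a pair may be dependent. For an arbitrary initial phase $\vartheta_0$, put
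$$S_0=0,\qquad S_j-S_{j-1}=\Delta_j,\qquad\vartheta_j=\vartheta_0+\alpha S_j,\qquad\Theta_j=\vartheta_j+\eta_j.$$
The $\Theta_j$ are the observations. Our estimators may depend on the law of $(\Delta_j,\eta_j)$.

By (A1), there is an integer $\gamma\ge2$ such that, for all large $K$,
$$\|q\alpha\|>10K^{-\gamma}\qquad(0<|q|\le10K).$$
Set $p=5\gamma+2$ and $\nu=3p^2$. Choose a large integer $L_0$, depending only on $\alpha$, and let
$$L_{k+1}=L_k^p,\qquad K_0=L_0,\qquad K_{k+1}=L_k^2,\qquad\delta_k=K_k^{-\gamma},\qquad\epsilon_0=L_0^{-\nu-1}.$$
Note that $K_k\le L_k$. Write
$$\mathcal N(K,\delta)=\{\alpha r+\varepsilon:\ r\in\mathbb Z,\ |r|\le K,\ |\varepsilon|\le\delta\}\subset\mathbb T.$$
Let $\langle\xi\rangle_k$ be the integer $r\in[-5K_k,5K_k]$ minimizing $\|\xi-\alpha r\|$, with ties broken by a fixed rule. Then
$$\langle\alpha r+\varepsilon\rangle_k=r\qquad\text{if }|r|\le5K_k\text{ and }|\varepsilon|\le5\delta_k. \tag{3.1}$$
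A $\mathbb T$-valued function of the observations is called *equivariant* if adding a constant to all of them adds that constant to its value.

**Lemma 3.1.** *Assume (A1) and (A2). For each $k\geq0$ there is an equivariant Borel function of $L_{k+1}$ observations whose value $\Psi_n^k$ on $(\Theta_j)_{n-L_{k+1}<j\le n}$ satisfies*
$$\mathbb P\big(\Psi_n^k-\vartheta_n\notin\mathcal N(K_k,\delta_{k+1})\big)\le L_k^{p-\nu}.$$

**Proof.** We construct by induction two functions of the observations in a block $(n-L_k,n]$. The first, $\Phi\in\mathbb T$, is equivariant. The second, $D\in\mathbb Z\cap[0,2L_k]$, is invariant under a common rotation. Call the block *good* if
$$\Phi-\vartheta_n\in\mathcal N(K_k,\delta_k),\qquad|D-(S_n-S_{n-L_k})|\le K_k.$$
Both errors are functions of the pairs $(\Delta_j,\eta_j)$ in the block. They are therefore i.i.d. over disjoint blocks. The induction hypothesis is
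$$\mathbb P(\text{a block of length }L_k\text{ is bad})\le L_k^{-\nu}. \tag{3.2}$$
For $k=0$, take $\Phi=\Theta_n$ and $D=0$. Then (3.2) follows from (A2).

*Joining sub-blocks.* Put $L=L_k$. Divide a block of length $L^p$ ending at $n$ into sub-blocks $(n_{i-1},n_i]$ of length $L$, with outputs $\Phi_i,D_i$. For a good sub-block write, uniquely,
$$\Phi_i=\vartheta_{n_i}+\alpha r_i+\varepsilon_i,\qquad|r_i|\le K_k,\quad|\varepsilon_i|\le\delta_k.$$
Put $r_i=0$ for bad sub-blocks and for $i=0$. Let $w_i=S_{n_i}+r_i$. Define the observable integers
$$d_1=D_1,\qquad d_i=D_i+\langle\Phi_i-\Phi_{i-1}-\alpha D_i\rangle_k\quad(i\ge2).$$
If sub-blocks $i-1$ and $i$ are good, then $|w_i-w_{i-1}-D_i|\le3K_k$. By (3.1),
$$d_i=w_i-w_{i-1}. \tag{3.3}$$
For any $i$, if $S_{n_i}-S_{n_{i-1}}\le2L$, the two sides of (3.3) differ by at most $2L+7K_k\le9L$.

*Averaging.* Let $\bar\varepsilon$ be the conditional mean of $\varepsilon_i$ given that sub-block $i$ is good. Put
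$$\Phi_i'=\Phi_i-\bar\varepsilon+\alpha\sum_{l>i}d_l.$$
For a good sub-block,
$$\Phi_i'=\vartheta_n+\alpha z_i+\varepsilon_i-\bar\varepsilon,\qquad z_i=r_{\rm last}+\sum_{l>i}\big(d_l-w_l+w_{l-1}\big), \tag{3.4}$$
where $r_{\rm last}$ belongs to the last sub-block.

Divide the sub-blocks into $L$ consecutive groups of $m=L^{5\gamma}$ each. Call a group *clean* if all its sub-blocks are good. By (3.3), $z_i$ is constant on a clean group.

The *average* of a group is its first $\Phi_i'$ plus the mean of the differences from that first value, each represented in $[-\frac12,\frac12)$. This is an equivariant function. Let $\chi_i=\varepsilon_i-\bar\varepsilon$ on good sub-blocks, and $\chi_i=0$ on bad ones. The average of a clean group is $\vartheta_n+\alpha z_i+m^{-1}\sum\chi_i$. The $\chi_i$ are i.i.d., centered and bounded by $1$. Hoeffding's inequality therefore gives, for each group,
$$\mathbb P\Big(\Big|\frac1m\sum\chi_i\Big|>\frac{\delta_{k+1}}3\Big)\le2e^{-L^\gamma/18}. \tag{3.5}$$

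*The next scale.* Call a group average $\xi$ *acceptable* if more than half of the group averages lie in $\xi+\mathcal N(\frac23K_{k+1},\frac23\delta_{k+1})$. Let the new $\Phi$ be the first acceptable average, or the first average if none is acceptable. Let the new $D$ be $\sum_i d_i$, truncated to $[0,2L_{k+1}]$.

Suppose that the following hold:

- at most $2p$ sub-blocks are bad;
- $S$ increases by at most $2L$ on each sub-block;
- none of the events in (3.5) occurs.

Then (3.3) fails for at most $4p+1$ indices. Hence all $|z_i|$, as well as $|\sum_i d_i-(S_n-S_{n_0})|$, are at most
$$L+9L(4p+1)\le K_{k+1}/3.$$
Every clean average thus lies in $\vartheta_n+\mathcal N(\frac13K_{k+1},\frac13\delta_{k+1})$. Since $L>4p$, the clean groups form a majority, so their averages are acceptable. Two majorities intersect, so every acceptable average lies in $\vartheta_n+\mathcal N(K_{k+1},\delta_{k+1})$. Truncation does not increase the error of $D$. The large block is therefore good.

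A Poisson variable with mean at most $L$ exceeds $2L$ with probability at most $e^{-L/3}$. Thus the large block is bad with probability at most
$$L^{(p-\nu)(2p+1)}+L^pe^{-L/3}+2Le^{-L^\gamma/18}\le L^{-p\nu},$$
provided $L_0$ is large. Here we used $\nu-p\ge\nu/2$. This proves (3.2) for $k+1$.

Finally, let $\Psi^k_n$ be the average of the last group. If that group is clean, then $z_i=r_{\rm last}$ on it, and $|r_{\rm last}|\le K_k$. The probability in the lemma is therefore at most $mL^{-\nu}+2e^{-L^\gamma/18}\le L^{p-\nu}$. ∎

The estimator $\Psi_n^k$ has the integer ambiguity of scale $k$ and the precision of scale $k+1$. This lets us link successive scales exactly.

**Theorem 3.2.** *Assume (A1) and (A2). There is a stationary sequence of integers $R_n$, with $\mathbb ER_n^2<\infty$, such that:*

*(a) $\vartheta_n+\alpha R_n$ is almost surely a fixed Borel function of $(\Theta_n,\Theta_{n-1},\dots)$;*

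*(b) for every $n\ge1$ there is a Borel function $\tilde\vartheta$ of $\Theta_1,\dots,\Theta_{2n}$ with*
$$\mathbb E\|\tilde\vartheta-\vartheta_{2n}-\alpha R_{2n}\|^2\le C/n.$$

**Proof.** Put $\Psi_n^{-1}=\Theta_n$, and define
$$u_n^k=\langle\Psi_n^k-\Psi_n^{k-1}\rangle_k,\qquad\hat\vartheta_n^k=\Psi_n^k-\alpha(u_n^0+\dots+u_n^k).$$
Call $n$ *$k$-regular* if $\Psi_n^k=\vartheta_n+\alpha r_n^k+\varepsilon$ with $|r_n^k|\le K_k$ and $|\varepsilon|\le\delta_{k+1}$. In that case put $R_n^k=r_n^k-\sum_{i\le k}u_n^i$, so that
$$\|\hat\vartheta_n^k-\vartheta_n-\alpha R_n^k\|\le\delta_{k+1},\qquad|R_n^k|\le11K_k. \tag{3.6}$$
Otherwise put $R_n^k=0$. By equivariance, $R_n^k$ is a function of the pairs $(\Delta_j,\eta_j)$ with $n-L_{k+1}<j\le n$.

If $n$ is both $k$-regular and $(k+1)$-regular, then (3.1) gives $u_n^{k+1}=r_n^{k+1}-r_n^k$. Hence $R_n^{k+1}=R_n^k$. Let $G_n^k$ be the event that $n$ is $i$-regular for all $i\ge k$. By Lemma 3.1,
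$$\mathbb P((G_n^k)^c)\le f_k:=2L_k^{p-\nu}.$$
So $R_n=\lim_kR_n^k$ exists almost surely and equals $R_n^k$ on $G_n^k$. Moreover,
$$\mathbb ER_n^2\le121K_0^2+121\sum_kK_{k+1}^2f_k<\infty.$$
By (3.6), $\hat\vartheta_n^k\to\vartheta_n+\alpha R_n$. This proves (a).

For (b), consider the stationary sequence $\zeta_j=\mathbf e(\eta_j-\alpha R_j)$. On $G_j^0\cap\{\|\eta_j\|\le\epsilon_0\}$ we have $u_j^0=r_j^0$, and so $R_j=0$. Therefore $|\mathbb E\zeta_0|\ge\frac12$ if $L_0$ is large.

Replacing $R_j$ by $R_j^k$ shows that the covariance of $\zeta$ at any lag of at least $L_{k+1}$ is bounded by $Cf_k$. Since $\sum_kL_{k+2}f_k<\infty$, the covariances are summable. Thus
$$\mathbb E\Big|\frac1n\sum_{j=n+1}^{2n}\zeta_j-\mathbb E\zeta_0\Big|^2\le\frac Cn. \tag{3.7}$$

We may assume $n\ge L_1$. Choose $k$ with $L_{k+1}\le n<L_{k+2}$. Let $F$ be the event that $G_j^k$ holds and $\Delta_j\le K_{k+1}$ for every $j\in(n,2n]$. Since $n^2\le L_k^{2p^2}$,
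$$\mathbb P(F^c)\le n\big(f_k+e^{2-K_{k+1}}\big)\le C/n.$$
For $n+1<j\le2n$, the integer $y_j=\langle\hat\vartheta_j^k-\hat\vartheta_{j-1}^k\rangle_{k+1}$ is a function of $\Theta_1,\dots,\Theta_{2n}$. On $F$ it equals $\Delta_j+R_j-R_{j-1}$, by (3.1) and (3.6). Consequently, on $F$,
$$\Xi:=\frac1n\sum_{j=n+1}^{2n}\mathbf e\Big(\Theta_j+\alpha\sum_{l=j+1}^{2n}y_l\Big)=\mathbf e(\vartheta_{2n}+\alpha R_{2n})\,\frac1n\sum_{j=n+1}^{2n}\zeta_j.$$
Take $\tilde\vartheta=\arg(\Xi/\mathbb E\zeta_0)$. Then (3.7) and the bound on $\mathbb P(F^c)$ prove (b). ∎

### An application to the linear-quadratic problem

It is convenient to let the control use a random seed $\omega$ that is independent of $(N,Y)$ under $\mathbb P$. Under $\mathbb P_0$, the seed, $N$ and $W$ are then independent, and the seed keeps its law. Fixing the seed gives an ordinary control $v^\omega$. The mean of a conditional variance is at most the variance, so
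$$V(T)\le\mathbb E\,J_T(v^\omega)\le J_T(v) \tag{3.8}$$
for every randomized control $v$ of finite cost.

From now on, for Diophantine $\alpha$, let $g_0=g_0(\alpha)=16\epsilon_0^{-4}$.

**Proposition 3.3.** *If $\alpha$ is Diophantine and $g\ge g_0$, then $V(T)\le C(1+T)$.*

**Proof.** We prescribe the continuous process $A_t=x^v(t)-N_t$, starting from $A_0=x_0$. The control is then $v=\dot A+\lambda$. Let $\tau=\epsilon_0/(4\lambda)$ and $t_j=2\tau j$. Put $S_j=N_{t_j}$ for $j\geq0$, and $\vartheta_0=0$. We construct the control up to the first $t_j\ge T$ and then restrict it to $[0,T]$.

The seed consists of independent uniform phases $\phi_j\in\mathbb T$, $j\geq1$, and an independent artificial past $(\Delta_j,\eta_j)_{j\le0}$. The artificial pairs are i.i.d. with the law identified below.

Suppose $\Theta_i$ is known for $i<j$. Let $\hat S_{j-1}$ be the integer for which $\alpha\hat S_{j-1}$ equals the estimator of Theorem 3.2(a) at time $j-1$. If there is no such integer, take $0$. Choose
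$$A_j^*\in[-\hat S_{j-1},-\hat S_{j-1}+1/\alpha)\qquad\text{with}\qquad\alpha A_j^*=\phi_j\pmod1.$$
During the first half of $[t_{j-1},t_j]$, move $A$ linearly to $A_j^*$. During the second half, sweep through one period of the sensor:
$$A_{t_j-\tau+u}=A_j^*+\frac u{\alpha\tau},\qquad0\le u\le\tau.$$
Set
$$\Theta_j=\arg\int_{t_j-\tau}^{t_j}\mathbf e(-\alpha A_t)\,dY_t,\qquad\eta_j=\Theta_j-\alpha S_j.$$

During the sweep, $\alpha A=\phi_j+u/\tau$ modulo $1$, whatever the value of $\hat S_{j-1}$. By (1.2), the pair $(\Delta_j,\eta_j)$ is a fixed function of $\phi_j+\alpha S_{j-1}$ and of the increments of $(N,W)$ on $[t_{j-1},t_j]$. Under $\mathbb P_0$, the phases $\phi_j+\alpha S_{j-1}$ are i.i.d. uniform and independent of $(N,W)$. Hence the pairs are i.i.d. and independent of the artificial past. Their law does not depend on the estimator, and we use it for the artificial pairs.

We have $\mathbb P_0(\Delta_j\ne0)\le\epsilon_0/2$. Given $\Delta_j=0$, the integral defining $\Theta_j$ equals
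$$\frac{\kappa\tau}2\,\mathbf e(\alpha S_j)(1+w),\qquad\text{where}\quad\mathbb E_0|w|^2=\frac4{\kappa^2\tau}=\frac8{g\epsilon_0}.$$
Chebyshev's inequality now gives (A2) for $g\ge g_0$.

By Theorem 3.2, $\hat S_j=S_j+R_j$. For $t\in(t_{j-1},t_j]$ it follows that
$$|x^v(t)|+|v(t)|\le C\big(1+|R_{j-2}|+|R_{j-1}|+\Delta_{j-1}+\Delta_j\big).$$
The second moment of the right side is bounded uniformly in $j$. Apply (3.8). ∎

## 4 Unbounded variance for weak sensors: a duality approach

The three lemmas that follow need no assumption on $\alpha$. The first turns good estimation of the phase at gain $1/g$ into uncertainty about the count at gain $g$.

**Lemma 4.1.** *For all $g,t>0$,*
$$H_g(t)\ge I_{1/g}(gt).$$

**Proof.** Let $Z,Z'$ be independent standard planar Brownian motions. Starting from $\psi_0=1_{\{0\}}$, solve
$$d\psi_t(n)=-\frac{1+g}2\psi_t(n)\,dt+\sqrt{\frac g2}\,\mathbf e(\alpha n)\psi_t(n)\,d\overline{Z_t}+\frac1{\sqrt2}\,\psi_t(n-1)\,dZ'_t. \tag{4.1}$$
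The coefficients are bounded linear operators on $\mathscr H$. So there is a unique solution, with finite moments of all orders in $\mathscr H$. Both $|\psi(n)|$ and $|\hat\psi(\xi)|$ are bounded by $C\|\psi\|_{\mathscr H}$. The Fourier transform of (4.1) is
$$d\hat\psi_t(\xi)=-\frac{1+g}2\hat\psi_t(\xi)\,dt+\sqrt{\frac g2}\,\hat\psi_t(\xi-\alpha)\,d\overline{Z_t}+\frac1{\sqrt2}\,\mathbf e(-\xi)\hat\psi_t(\xi)\,dZ'_t.$$
Since $dZ\,d\overline Z=dZ'\,d\overline{Z'}=2\,dt$, Itô's formula gives
$$d|\psi(n)|^2=\big[|\psi(n-1)|^2-|\psi(n)|^2\big]dt+\sqrt{2g}\,|\psi(n)|^2\,\mathbf e(\alpha n)\cdot dZ+\sqrt2\operatorname{Re}\big(\overline{\psi(n)}\,\psi(n-1)\,dZ'\big),$$
$$d|\hat\psi(\xi)|^2=g\big[|\hat\psi(\xi-\alpha)|^2-|\hat\psi(\xi)|^2\big]dt+\sqrt2\,|\hat\psi(\xi)|^2\,\mathbf e(\xi)\cdot dZ'+\sqrt{2g}\operatorname{Re}\big(\overline{\hat\psi(\xi)}\,\hat\psi(\xi-\alpha)\,d\overline Z\big).$$

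Condition the first equation on $Z$ and the second on $Z'$. In each, the last term vanishes, and the conditional expectation passes inside the other integrals. By uniqueness:

- $\mathbb E[|\psi_t(n)|^2\mid Z]$ is the solution of (2.6) for model $(1,g)$;
- $\mathbb E[|\hat\psi_t(\xi)|^2\mid Z']$ is the solution of (2.7) for model $(g,1)$, driven by $Z'$.

In particular, $\mathbb E\|\psi_t\|_{\ell^2}^2=1$.

Restrict the paths to $[0,t]$. Let $(X,\xi,Z,Z')$ have the probability density
$$|\psi_t(X)|^2\,|\hat\psi_t(\xi)|^2\big/\|\psi_t\|_{\ell^2}^2$$
relative to the product of counting measure, Lebesgue measure and $\mathbb W\otimes\mathbb W$. The density is taken to be zero where $\psi_t=0$. By Parseval's identity, $(X,Z)$ has the law of count and observation in model $(1,g)$ with $\theta_0=0$. Likewise, $(\xi,Z')$ has the law of phase and observation in model $(g,1)$.

Given $(Z,Z')$, inequality (2.4) applies to $\psi_t/\|\psi_t\|_{\ell^2}$. Since conditioning decreases entropy,
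$$H_g(t)\ge\operatorname{Ent}(X\mid Z,Z')\ge-\operatorname{Ent}(\xi\mid Z,Z')\ge-\operatorname{Ent}(\xi\mid Z')=I_{1/g}(gt).\qquad∎$$

To reach the self-dual value $g=1$, we need to know that a filter with bounded entropy forgets its starting point. In model $(1,g)$, let $\sigma_t^j$ solve (2.6) with initial condition $1_{\{j\}}$. Write
$$\ell_t^j=\sum_n\sigma_t^j(n),\qquad\pi_t^j=\sigma_t^j/\ell_t^j,\qquad\Gamma_t(q)=\mathbb E_{\mathbb W}\big[(\ell_t^0\wedge\ell_t^q)\,|\pi_t^0-\pi_t^q|_1\big].$$
By rotation invariance, replacing the pair $(0,q)$ by $(j,j+q)$ does not change $\Gamma_t(q)$.

**Lemma 4.2.** *For $s>0$, $t\ge0$ and every integer $q\ge1$,*
$$H_g(t+s)-H_g(t)\ge\tfrac12c_s(q)^2\,\Gamma_t(q)^2,\qquad c_s(q)=\tfrac12e^{-(1+4g)s}\min\{1,s^q/q!\}, \tag{4.2}$$
*and*
$$\Gamma_t(q)\ge e^{-H_g(t)}-6\pi\sqrt{2gt}\,\|q\alpha\|. \tag{4.3}$$
*In particular, $H_g$ is nondecreasing.*

**Proof.** Take $\theta_0=0$. The Markov property and rotation invariance give $\operatorname{Ent}(N_{s+t}\mid N_s,\mathscr Z_{0,s+t})=H_g(t)$. The left side of (4.2) is therefore $\mathcal I(N_s;N_{s+t}\mid\mathscr Z_{0,s+t})$.

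The density of $(N_s,N_{s+t},Z)$ at $(j,n)$ is $\sigma_s^0(j)\,\tilde\ell^j\tilde\pi^j(n)$. Here $\tilde\ell^j,\tilde\pi^j$ are $\ell_t^j,\pi_t^j$ evaluated on the increments after time $s$. Let $\bar\pi$ be the conditional law of $N_{s+t}$ given $\mathscr Z_{0,s+t}$. By the Pinsker and Jensen inequalities, the mutual information is at least half the square of
$$\mathbb E_{\mathbb W}\sum_j\sigma_s^0(j)\,\tilde\ell^j\,|\tilde\pi^j-\bar\pi|_1.$$
Keep only $j=0$ and $j=q$. By the triangle inequality and independence of increments under $\mathbb W$, this expression is at least $\mathbb E_{\mathbb W}[\sigma_s^0(0)\wedge\sigma_s^0(q)]\,\Gamma_t(q)$.

Any two possible drifts of $Z$ differ by at most $2\sqrt{2g}$. By Girsanov's theorem and convexity, the laws of $Z|_{[0,s]}$ given $N_s=q$ and given $N_s=0$ have relative entropy at most $4gs$. The second inequality in (2.3) yields $\mathbb E_{\mathbb W}[\sigma_s^0(0)\wedge\sigma_s^0(q)]\ge c_s(q)$. This proves (4.2).

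For (4.3), omit the index $t$ and put $\sigma'(n)=\sigma^q(n+q)$ and $\pi'=\sigma'/\ell^q$. Then $\sigma'$ is the density of $(N_t,Z)$ when $\theta_0=q\alpha$. Given $N$, this change of initial phase changes the drift by at most $2\pi\sqrt{2g}\,\|q\alpha\|$. By Pinsker's inequality,
$$\mathbb E_{\mathbb W}|\sigma^0-\sigma'|_1\le2\pi\sqrt{2gt}\,\|q\alpha\|.$$
Telescoping along an arithmetic progression gives $|\pi^0-\pi^0(\cdot-q)|_1\ge\max\pi^0$. Hence
$$|\pi^0-\pi^q|_1\ge\max\pi^0-|\pi^0-\pi'|_1.$$
Also $|\ell^0-\ell^q|\le|\sigma^0-\sigma'|_1$ and $\ell^0|\pi^0-\pi'|_1\le2|\sigma^0-\sigma'|_1$. Thus
$$\Gamma_t(q)\ge\mathbb E_{\mathbb W}[\ell^0\max\pi^0]-3\,\mathbb E_{\mathbb W}|\sigma^0-\sigma'|_1.$$
The entropy of $\pi^0$ is at least $-\log\max\pi^0$. By Jensen's inequality, the first term is at least $e^{-H_g(t)}$. ∎

**Lemma 4.3.** *If $H_g$ is bounded, then $\beta(\alpha)\le\max\{1,\log(1+4g)\}$ and $I_g(t)\to\infty$.*

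**Proof.** Let $\bar H=\sup H_g$ and $\Lambda=\max\{e,1+4g\}$. By (4.3), there is $c_1>0$ such that $\Gamma_t(q)\ge\frac12e^{-\bar H}$ whenever $t\|q\alpha\|^2\le c_1$. Take $s=q/(1+4g)$. The bound $q!\le e\,q^{q+1/2}e^{-q}$ gives
$$c_s(q)\ge\Lambda^{-q}/(2e\sqrt q).$$
Sum (4.2) over those $t\in\{0,s,2s,\dots\}$ with $t\|q\alpha\|^2\le c_1$. The sum is at most $\bar H$. Hence $\|q\alpha\|>0$ and
$$\bar H\ge\frac{c_1}{s\|q\alpha\|^2}\cdot\frac{c_s(q)^2e^{-2\bar H}}8.$$
It follows that $\|q\alpha\|\ge c\Lambda^{-q}/q$ for every $q\geq1$. This proves the first claim and shows that $\alpha$ is irrational.

Since $H_g(t)$ converges, (4.2) also gives $\Gamma_t(q)\to0$ for each $q$. Fix an open arc $\mathcal A\subset\mathbb T$ and put
$$X_0=\min\{j\ge0:\theta_0-j\alpha\in\mathcal A\},\qquad\xi=\theta_0-\alpha X_0,\qquad X_t=X_0+N_t.$$
As $\alpha$ is irrational, $X_0$ is bounded by a constant $j_0$. We have $\xi\in\mathcal A$ and $\theta_t=\xi+\alpha X_t$. Let $\mathscr G_t=\sigma(\xi)\vee\mathscr Z_{0,t}$. By (2.2),
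$$-I_g(t)\le\log|\mathcal A|+\operatorname{Ent}(X_t\mid\mathscr G_t)=\log|\mathcal A|+H_g(t)+\mathcal I(X_0;X_t\mid\mathscr G_t). \tag{4.4}$$

Condition on $\xi$, rotate $Z$ by $\mathbf e(-\xi)$, and put $\mu_j=\mathbb P(X_0=j\mid\xi)$. The density of $(X_0,X_t,Z)$ becomes $\mu_j\ell_t^j\pi_t^j(n)$. Consider the conditional law of $(X_0,X_t)$ given $\mathscr G_t$. Its mean $L^1$ distance from the product of its marginals is at most
$$\sum_{j\ne k}\mathbb E_{\mathbb W}\Big[\frac{\mu_j\ell_t^j\,\mu_k\ell_t^k}{\sum_i\mu_i\ell_t^i}\,|\pi_t^j-\pi_t^k|_1\Big]\le\sum_{j\ne k}\Gamma_t(|j-k|),$$
where $0\le j,k\le j_0$. The right side does not depend on $\xi$ and tends to $0$. Equivalently,
$$\mathbb E\,\big|\operatorname{Law}(X_0\mid X_t,\mathscr G_t)-\operatorname{Law}(X_0\mid\mathscr G_t)\big|_1\to0.$$
Entropy is bounded and uniformly continuous on the laws on $\{0,\dots,j_0\}$. The last term of (4.4) therefore tends to $0$. Thus $\liminf I_g(t)\ge-\log|\mathcal A|-\bar H$. Let $|\mathcal A|\to0$. ∎

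We can now describe the transition of the filter.

**Theorem 4.4.** *Consider model $(1,g)$, and let $t\to\infty$.*

*(i) For any $\alpha$, if $g\le1$ or $\log(1+4g)<\beta(\alpha)$, then $H_g(t)\to\infty$.*

*(ii) If $\alpha$ is Diophantine and $g\ge g_0$, then*
$$H_g(t)=O(1),\qquad I_g(t)=\tfrac12\log t+O(1).$$
*Almost surely, $\Pi_g$ is purely atomic and is carried by one orbit of the rotation by $\alpha$.*

*(iii) If $\alpha$ is Diophantine and $g\le1/g_0$, then*
$$H_g(t)=\tfrac12\log t+O(1),\qquad I_g(t)=O(1).$$
*Almost surely, $\Pi_g$ is absolutely continuous.*

**Proof.** (i) Suppose $H_g$ is bounded. If $g\le1$, Lemmas 4.1 and 4.3 give
$$H_g(t)\ge I_{1/g}(gt)\ge I_g(gt)\to\infty,$$
a contradiction. So $g>1$, and Lemma 4.3 gives $\beta(\alpha)\le\log(1+4g)$.

(ii) Let $\tau=\epsilon_0/2$, and put
$$S_j=N_{j\tau},\qquad\vartheta_j=\theta_{j\tau},\qquad\Theta_j=\arg(Z_{j\tau}-Z_{(j-1)\tau}).$$
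The pairs $(\Delta_j,\eta_j)$ are i.i.d. by rotation invariance of $B$. Given $\Delta_j=0$, we have $\eta_j=\arg(1+w)$ with $\mathbb E|w|^2=1/(g\tau)$. Chebyshev's inequality gives (A2).

By Theorem 3.2(a), $\theta_0+\alpha R_0$ is $\mathscr Z_{-\infty,0}$-measurable. So $\Pi_g$ is carried by its orbit. Similarly, $\theta_0$ and $\mathscr Z_{-\infty,n\tau}$ determine the integer $S_n+R_n$. By the Markov property,
$$H_g(n\tau)=\operatorname{Ent}(S_n\mid\theta_0,\mathscr Z_{-\infty,n\tau})\le\operatorname{Ent}(R_0)<\infty.$$
Next take $\tilde\vartheta$ from Theorem 3.2(b). By (2.1) and (2.2),
$$-I_g(2n\tau)\le\operatorname{Ent}(\vartheta_{2n}-\tilde\vartheta)\le\operatorname{Ent}(\vartheta_{2n}+\alpha R_{2n}-\tilde\vartheta)+\operatorname{Ent}(R_0)\le C-\tfrac12\log n.$$
Monotonicity extends both estimates to all large $t$. Finally, Lemma 4.1 and (2.5) give $I_g(t)\le H_{1/g}(gt)\le\frac12\log t+C$.

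(iii) Apply (ii) at gain $1/g$. By Lemma 4.1,
$$H_g(t)\ge I_{1/g}(gt)\ge\tfrac12\log t-C,\qquad I_g(t)\le H_{1/g}(gt)\le C.$$
The upper bound on $H_g$ is (2.5). The mean relative entropy of $\Pi_g$ with respect to Lebesgue measure equals $\lim I_g(t)$. It is finite, so $\Pi_g$ is almost surely absolutely continuous. ∎

### Applications to the control problem

A control changes the phase of the scalar sensor, and so it changes the available information. It cannot, however, reveal more than the two channels of Section 2.2.

**Lemma 4.5.** *For every admissible control and every $t\le T$,*
$$\operatorname{Var}_0(x^v(t))\ge\frac1{2\pi e}\,e^{2H_g(\lambda t)}-\frac1{12}.$$

**Proof.** The process $A_s=x^v(s)-N_s$ is $(\mathscr F_s^Y)$-adapted. Add a Brownian motion $Y'$ that is independent of $(N,Y)$ under $\mathbb P$. Set
$$Z_s=\int_0^s\mathbf e(-\alpha A_u)\,(dY_u+i\,dY'_u),\qquad\tilde\rho=\exp\Big\{\kappa\int_0^t\mathbf e(\alpha N_s)\cdot dZ_s-\frac{\kappa^2t}2\Big\}.$$
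Under $\mathbb P$, Lévy's theorem shows that $Z$ is a planar Brownian motion, and it is independent of $N$. Under $\tilde\rho\,\mathbb P$, the pair $(N,Z)$ therefore follows model $(\lambda,\kappa^2/2)$ on $[0,t]$, with $\theta_0=0$.

Under $\mathbb P$, the process $N$ is independent of $(Y,Y')$, and $\tilde\rho$ is a function of $(N,Z)$. By Bayes' formula, the conditional law of $N_t$ given $(Y,Y')|_{[0,t]}$ under $\tilde\rho\,\mathbb P$ depends only on $Z$. Its mean entropy is $H_g(\lambda t)$.

Moreover,
$$\mathbf e(\alpha N)\cdot dZ=\cos(2\pi\alpha x^v)\,dY+\sin(2\pi\alpha x^v)\,dY'.$$
Integrating out $Y'$ gives $\mathbb E[\tilde\rho\mid N,Y]=\rho^v(t)$. Thus $(N,Y)|_{[0,t]}$ has the same law under $\tilde\rho\,\mathbb P$ as under $\mathbb P_0$. Discarding $Y'$, we obtain $\operatorname{Ent}(N_t\mid\mathscr F_t^Y)\ge H_g(\lambda t)$ under $\mathbb P_0$. The lemma follows from (2.1) and
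$$\operatorname{Var}_0(x^v(t))\ge\mathbb E_0\operatorname{Var}_0(N_t\mid\mathscr F_t^Y).\qquad∎$$

**Theorem 4.6.** *Consider the problem (1.1)–(1.3), with $g=\kappa^2/(2\lambda)$.*

*(i) For any $\alpha>0$, if $g\le1$ or $\log(1+4g)<\beta(\alpha)$, then $V(T)/T\to\infty$.*

*(ii) If $\alpha$ is Diophantine and $g\ge g_0(\alpha)$, then $V(T)=O(T)$.*

*(iii) If $\alpha$ is Diophantine and $g\le1/g_0(\alpha)$, then $cT^2\le V(T)\le CT^2$ for all large $T$.*

*(iv) With the other data fixed, $V(T)$ is nonincreasing in $\kappa$. Hence there is a critical gain $\kappa_c\in(0,\infty]$ such that $\limsup_{T\to\infty}V(T)/T$ is infinite for $\kappa<\kappa_c$ and finite for $\kappa>\kappa_c$. It satisfies*
$$\kappa_c^2\ge2\lambda\max\Big\{1,\frac{e^{\beta(\alpha)}-1}4\Big\},$$
*and it is finite when $\alpha$ is Diophantine.*

**Proof.** Integrate the bound of Lemma 4.5 over $[0,T]$ and use Theorem 4.4. This proves (i) and the lower bound in (iii). The control $v=M$ costs $\lambda T^2/2+\lambda T$, which gives the upper bound. Part (ii) is Proposition 3.3.

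It remains to prove monotonicity. Let $0<r<1$, and let $v=v(Y)$ be admissible at gain $r\kappa$. At gain $\kappa$, take an independent Brownian motion $Y'$ as the seed and use the control $v(Y'')$, where
$$Y''=rY+\sqrt{1-r^2}\,Y'.$$
Under $\mathbb P$ we can write $Y=rY''+\sqrt{1-r^2}\,Y^\perp$, with $Y^\perp$ a Brownian motion independent of $(N,Y'')$. Integrating $Y^\perp$ out of the likelihood gives the likelihood for gain $r\kappa$ and observation $Y''$. The randomized control therefore has the same cost as the original one. Now apply (3.8). The remaining claims follow from (i) and (ii). ∎

**Remark 4.7.** In [12], admissibility requires $\sup_t\mathbb E_0v^2(t)<\infty$. The controls used for our upper bounds satisfy this condition: $M$ is bounded, and the controls of Proposition 3.3 are constant in time on finitely many deterministic intervals. So parts (i)–(iii) also hold for that class.

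**Remark 4.8.** We have not determined $\kappa_c$ for Diophantine $\alpha$, nor the exact growth of $V(T)$ for $1/g_0<g<g_0$. We also do not know whether $\kappa_c$ is finite for every $\alpha$ with $\beta(\alpha)<\infty$.
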